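# Existence and Uniqueness of Proper Scoring Rules for Gaussian Bayes Risks

Claude

*Autonomous unpublished manuscript*

## Abstract

A signal is observed in standard Gaussian noise. The negative Bayes risk of a decision problem about the signal is a sublinear function of the density of the observation. For squared error it is the Hyvärinen entropy, up to a linear term. We ask for which losses it is the entropy of a proper scoring rule on the Gaussian mixtures whose mixing law has finite moments of all orders. For a strongly convex loss of polynomial growth on $\mathbb R^d$, we prove that this happens if and only if the loss is a polynomial. The rule is then local, and it is unique at every mixture whose mixing law has support of positive volume. On the line we classify all coercive convex losses of polynomial growth: for instance, $u^4+u^2$ has a scoring rule and $u^4$ has none. Among coercive convex losses of subquartic growth, and among continuous translation invariant kernel scores, only the quadratic ones have a scoring rule. These results rest on a rigidity theorem for equivariant proper losses of polynomial growth that are Hölder stable at Gaussian posteriors. That theorem also limits the scope of Stein's unbiased risk estimation, when the estimates are required to be integrable under all the above mixtures.

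***Keywords:*** proper scoring rule, entropy, subgradient, Bayes risk, Hyvärinen score, unbiased risk estimate

## 1 Introduction

A proper scoring rule judges a predictive density by an observed outcome. In empirical Bayes estimation, and in denoising without clean data, the quantity of interest is instead a signal hidden behind the outcome. We determine, for Gaussian noise and broad classes of losses, when the quality of a decision about the signal can be measured by a proper scoring rule for the observation.

### 1.1 Definitions

Let $\mathcal P$ be a convex set of probability densities on $\mathbb R^d$, the *prediction set*, and let $\mathcal P^+$ be the cone of their positive multiples. Write $p\cdot f$ for the integral of $f$ against $p$, and $\mathcal L(\mathcal P)$ for the space of functions integrable against every $p\in\mathcal P$.

A *scoring rule* is a 0-homogeneous map $S:\mathcal P^+\to\mathcal L(\mathcal P)$. It is *proper* if its *divergence* $p\cdot S(p)-p\cdot S(q)$ is nonnegative, and then $p\cdot S(p)$ is its *entropy*. It is *local of order at most $k$* if $S(q)(x)$ is determined by the derivatives of $q$ at $x$ up to order $k$.

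A function $f\in\mathcal L(\mathcal P)$ is a *$\mathcal P$-integrable subgradient* of a sublinear function $\Phi$ at $q$ if $p\cdot f\le\Phi(p)$ on $\mathcal P^+$, with equality at $q$. Thus $\Phi$ is an entropy exactly when it has such a subgradient at every point (Hendrickson and Buehler, 1971; Gneiting and Raftery, 2007).

We work with the model $X=\theta+Z$, where $Z$ has the standard normal density $\varphi$ on $\mathbb R^d$. Let $\mathcal M$ be the cone of nonzero finite Borel measures on $\mathbb R^d$ with finite moments of all orders. We call its elements *priors*. Our prediction cone is

$$\mathcal P^+=\{p_G=G*\varphi \mid G\in\mathcal M\}.$$

Suppose that $\theta$ is to be estimated by an action $a$ with loss $\ell(\theta-a)$. Let $R_G(\theta)$ be the risk function of the Bayes rule for $G$, and let $r(G)=G\cdot R_G$ be the *Bayes risk*. Since $p_G$ determines $G$, the formula

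$$\Phi(p_G)=-r(G)\tag{1}$$

defines a function on $\mathcal P^+$. It is sublinear.

### 1.2 Motivation and Scope of the Paper

Ovcharov (2015) stressed that on cones with empty interior a sublinear function need not be an entropy. He gave criteria for the existence and uniqueness of $\mathcal P$-integrable subgradients, and verified them for the Shannon and Hyvärinen entropies. We pose his two questions for Bayes risks.

When a loss depends only on the observed outcome, Bayes acts supply a scoring rule at once (Grünwald and Dawid, 2004). In (1), however, the natural subgradient $-R_G$ is a function of the hidden signal, whereas a score must be a function of $X$. For squared error this gap is closed by a classical result.

**Theorem 1.1** (Brown, 1971; Stein, 1981). *For $\ell(u)=|u|^2$ we have $\Phi(p)=\int|\nabla p|^2/p\,dx-d\,(p\cdot1)$, and*

$$S(q)=-\frac{2\Delta q}{q}+\frac{|\nabla q|^2}{q^2}-d$$

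*satisfies $S(p_G)*\varphi=-R_G$.*

Up to a constant, this is the score of Hyvärinen (2005). Its identity with Stein's unbiased risk estimate is discussed by Ehm (2011), Raphan and Simoncelli (2011) and Ghosh et al. (2025). Stein's estimate underlies much of self-supervised denoising (Tachella and Davies, 2026).

Unbiased risk estimates are known in other particular problems. Iterating Stein's identity handles polynomial expressions such as the quartic loss (Fourdrinier et al., 2008; Fourdrinier and Wells, 2012), and Ehm (2011) and Deledalle (2017) treat certain divergences. The classical obstruction is that the expectation of a statistic is analytic in $\theta$. It says nothing about losses such as $1-e^{-u^2/4}$ or $u^2+\cos u$, which are themselves expectations of statistics. Moreover, at a Gaussian prior a subgradient can exist even for a discontinuous loss (Example B.1).

We show that existence on the whole cone is far more restrictive than analyticity. For a coercive convex loss of polynomial growth, it forces the loss to be a polynomial. The same holds for bowl-shaped losses, under growth conditions, and for translation invariant kernel scores of the posterior. Bayes risks that are entropies are then local functionals, of the kind studied by Parry et al. (2012) and Ehm and Gneiting (2012), although locality was not assumed. Our choice of prediction set matters here: the conclusion fails if only compactly supported priors are allowed (Example B.2).

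The proof has three parts.

1. Baire's theorem and translation invariance turn the existence of subgradients into one estimate for a large family of priors.
2. By this estimate, each part of the loss with frequencies away from zero depends on the observation in a quasi-analytic way.
3. A prior with two distant components makes the Bayes action switch abruptly. This is incompatible with quasi-analyticity unless all such parts vanish.

Section 2 introduces the losses that we consider. Section 3 states the main results, and Section 4 applies them to quadratic, robust, kernel and quartic losses. Section 5 concludes. The proofs are in Appendix A, and Appendix B gives two examples that mark the limits of the results.

## 2 Notation and Preliminaries

We write $\varphi_t$ for the density of $N(0,tI)$, $\tau_z$ for translation of a measure by $z$, and $\langle x\rangle=1+|x|$. For a signed measure $G$ and a function $g$, put

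$$|G|_k=\int\langle\theta\rangle^k\,d|G|,\qquad \|g\|_k=\sup_x\langle x\rangle^k|g(x)|.$$

Then $\|p_G\|_k\le C_k|G|_k$. The norms $|\cdot|_k$ make $\mathcal M\cup\{0\}$ a complete metrisable space, so $\mathcal M$ is a Baire space. Topological terms for priors refer to this topology. Compactly supported priors are dense. Constants $C$ may change from line to line.

The *posterior* is $G_x(d\theta)=\varphi(x-\theta)G(d\theta)/p_G(x)$. We describe a decision problem by the loss function $L_\pi$ of the action chosen when the posterior is $\pi$.

**Definition 2.1.** A *proper loss* assigns a Borel function $L_\pi:\mathbb R^d\to\mathbb R$ to each probability measure $\pi\in\mathcal M$, in such a way that $\pi\cdot L_\pi\le\pi\cdot L_{\pi'}$ and $(x,\theta)\mapsto L_{G_x}(\theta)$ is Borel for each $G$. It is *regular* if the following hold for some integer $m$.

- **(L1)** *Growth:* $|L_\pi(\theta)|\le C|\pi|_m\langle\theta\rangle^m$.
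- **(L2)** *Equivariance:* $L_{\tau_z\pi}(\theta)=L_\pi(\theta-z)$.
- **(L3)** *Stability:* for each $\gamma=N(0,tI)$, $t>0$, there are $C,\kappa>0$ such that
$$|\eta\cdot(L_\pi-L_\gamma)|\le C|\pi-\gamma|_m^\kappa\int\langle\theta\rangle^m(|\eta|+|\nabla\eta|)\,d\theta$$
whenever $\eta$ is a Schwartz function and $|\pi-\gamma|_m\le1$.

It is *continuous* if each $L_\pi$ is continuous and $\pi\mapsto\eta\cdot L_\pi$ is continuous for every Schwartz function $\eta$.

For a regular loss we set

$$R_G(\theta)=\int L_{G_x}(\theta)\varphi(x-\theta)\,dx,\qquad r(G)=G\cdot R_G,$$

and define $\Phi$ by (1).

**Lemma 2.2.**

*(a) A measurable $f$ belongs to $\mathcal L(\mathcal P)$ if and only if $\int|f|\langle x\rangle^{-N}dx<\infty$ for some $N$.*

*(b) For each $G$ and $k$, we have $|G_x|_k\le C\langle x\rangle^k$.*

*(c) For a regular loss, each $R_G$ has polynomial growth and $r(G)=\min_{G'}G\cdot R_{G'}$. Hence $\Phi$ is sublinear and lower semicontinuous. It is also translation invariant.*

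By (a), the elements of $\mathcal L(\mathcal P)$ are tempered distributions. For a tempered distribution $f$, the function $f*\varphi$ is real analytic and of polynomial growth. It vanishes identically only if $f=0$.

Two families of examples will be used. A lower semicontinuous function $\ell:\mathbb R^d\to[0,\infty)$ of polynomial growth is a *point loss* if

- **(P1)** either $\ell(u)\ge C^{-1}|u|^\beta-C$ for some $\beta>0$, or $\ell$ is bounded and tends to its supremum at infinity;
- **(P2)** $\ell*\varphi_t$ has a unique minimiser for every $t>0$.

A *kernel loss* has the form

$$L_\pi=\psi*\pi-\tfrac12\,\pi\cdot(\psi*\pi),$$

where $\psi$ is continuous, even and conditionally negative definite, with $\psi(0)=0$. These are the translation invariant kernel scores of Gneiting and Raftery (2007), negatively oriented and applied to the signal.

We call $\ell$ *coercive* if it tends to infinity at infinity, and *bowl-shaped* if it is even with closed convex sublevel sets.

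**Proposition 2.3.**

*(a) A nonnegative function of polynomial growth is a point loss if it is convex and coercive. The same holds if it is bowl-shaped, satisfies (P1), and is not almost everywhere constant.*

*(b) For a point loss, minimisers $a(\pi)$ of $a\mapsto\int\ell(\theta-a)\,d\pi$ can be chosen so that $L_\pi=\ell(\cdot-a(\pi))$ is a regular proper loss.*

*(c) Kernel losses are regular and continuous.*

The Bayes risk in (b) does not depend on the choice of minimisers.

## 3 Main Results

We begin with a necessary condition for existence. To cover risk differences as well as risks, we allow a linear correction

$$\Phi_h(p_G)=\Phi(p_G)+G\cdot h,$$

where $h$ is any Borel function of polynomial growth.

**Theorem 3.1.** *Let $L$ be a regular proper loss. Suppose that, for some $h$, the function $\Phi_h$ has a $\mathcal P$-integrable subgradient at $p_G$ for a non-meagre set of priors $G$.*

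*(a) For $\gamma=N(0,I/2)$, the function $L_\gamma$ agrees almost everywhere with a polynomial. In particular, if $L$ comes from a point loss $\ell$, then $\ell$ agrees almost everywhere with a polynomial.*

*(b) If $L$ is also continuous, then every $L_\pi$ is a polynomial of degree at most $m$, and*

$$\Phi(p)=\int K\big((\partial^\alpha p(x))_{|\alpha|\le m}\big)\,dx$$

*for a sublinear function $K$ with values in $(-\infty,\infty]$.*

The hypothesis holds whenever $\Phi$ is an entropy. It also holds in two other natural situations.

**Corollary 3.2.** *Let $L$ be a regular proper loss. Each of the following implies the conclusions of Theorem 3.1.*

*(a) The excess risk $G\cdot R_{G'}-r(G)$ is the divergence between $p_G$ and $p_{G'}$ of a proper scoring rule.*

*(b) There are a function $h$ and statistics $f_G\in\mathcal L(\mathcal P)$ such that $\mathbb E_\theta f_G(X)=R_G(\theta)-h(\theta)$ for all $G$ and $\theta$.*

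We turn to sufficiency. Let $\ell\ge0$ be a coercive convex polynomial. We call it *nondegenerate* if one of the following holds:

- it is strongly convex, that is, $\nabla^2\ell\ge\varepsilon I$ for some $\varepsilon>0$;
- $d=1$ and $\ell''$ has no zero on at least one of the half-lines $(-\infty,u_0]$ and $[u_0,\infty)$, where $u_0$ is the minimiser of $\ell$.

**Theorem 3.3.** *Let $\ell$ be a nondegenerate polynomial of degree $n$, and put $\tilde\ell=\ell*\varphi$. For $q\in\mathcal P^+$ define*

$$u_q(x)=\operatorname*{arg\,min}_u\sum_{|\alpha|\le n}\frac{\partial^\alpha\tilde\ell(u)}{\alpha!}\,\partial^\alpha q(x),\qquad 
S(q)=-\sum_{|\alpha|<n}\frac{(-1)^{|\alpha|}}{\alpha!}\,\partial^\alpha\big[(\partial^\alpha\tilde\ell)\circ u_q\big].\tag{2}$$

*Then $S$ is a proper scoring rule with entropy $\Phi$. It is local of order at most $2n-2$, and $S(p_G)*\varphi=-R_G$ for every $G$.*

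Formula (2) is the iterated Stein identity. What has to be proved is that it gives a $\mathcal P$-integrable function for every prior. The next result describes all subgradients, and so settles the question of uniqueness in terms of the support of the prior.

**Theorem 3.4.** *In the setting of Theorem 3.3, a function $f\in\mathcal L(\mathcal P)$ is a subgradient of $\Phi$ at $q=p_G$ if and only if $(S(q)-f)*\varphi$ is nonnegative and vanishes on the support of $G$.*

*Hence $S(q)$ is the unique $\mathcal P$-integrable subgradient, up to null sets, if no nonzero real analytic function vanishes on that support. This holds if the support has positive Lebesgue measure. Uniqueness fails if a nonzero polynomial vanishes on the support.*

Our final result is a complete answer to the existence question for two classes of convex losses.

**Theorem 3.5.** *Let $\ell\ge0$ be convex, coercive and of polynomial growth. Suppose that $\ell$ is strongly convex or that $d=1$. Then $\Phi$ is the entropy of a proper scoring rule if and only if $\ell$ is a nondegenerate polynomial. Otherwise $\Phi$ has a $\mathcal P$-integrable subgradient only for a meagre set of priors.*

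## 4 Applications

### 4.1 Hyvärinen Entropy

Let $\ell\ge0$ be convex and coercive, with $\ell(u)=o(|u|^4)$, and suppose that $\Phi$ is an entropy. By Theorem 3.1, $\ell$ is a polynomial of degree at most three. Being bounded below, it is quadratic. After a translation and the subtraction of a constant, $\ell(u)=u^\top Au$ with $A$ positive definite.

For this loss (2) gives $u_q=-\nabla q/q$ and

$$S(q)=-\frac{2\operatorname{tr}(A\nabla^2q)}{q}+\frac{\nabla q^\top A\nabla q}{q^2}-\operatorname{tr}A.\tag{3}$$

Within this class of losses, therefore, the only Bayes risks that are entropies are the anisotropic Hyvärinen entropies $\int\nabla p^\top A\nabla p/p\,dx$, up to multiples of $p\cdot1$.

### 4.2 Robust Losses and Kernel Scores

The absolute, quantile, Huber, pseudo-Huber and log-cosh losses are coercive and convex, and none is a polynomial. Tukey's biweight, the loss $1-e^{-|u|^2/t}$ and the zero-one loss $1\{|u|>t\}$ are bounded and bowl-shaped. By Theorem 3.1, none of their Bayes risks is an entropy. By Corollary 3.2, the risk differences of their Bayes rules cannot all be estimated without bias by $\mathcal P$-integrable statistics.

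Now take a kernel loss whose Bayes risk is an entropy. By Theorem 3.1(b) with $\pi=\delta_0$, the function $\psi$ is a polynomial. It is even, nonnegative, of at most quadratic growth, and zero at the origin. So $\psi(u)=u^\top Au$ with $A$ positive semidefinite, and

$$L_\pi(\theta)=(\theta-\bar\pi)^\top A(\theta-\bar\pi),$$

where $\bar\pi$ is the mean of $\pi$. Conversely, (3) is a scoring rule for this loss, because the identity $S(p_G)*\varphi=-R_G$ is linear in $A$.

Such a loss sees only the posterior mean. Hence no strictly proper kernel loss has a Bayes risk that is an entropy. This covers the continuous ranked probability score, the energy scores of exponent less than two, and the Gaussian kernel scores of every bandwidth.

### 4.3 Quartic Losses

Let $d=1$ and $\ell(u)=u^4+u^2$. Then $\tilde\ell(u)=u^4+7u^2+4$, and $u=u_q(x)$ is the unique real root of

$$(4u^3+14u)q+(12u^2+14)q'+12uq''+4q'''=0.$$

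Theorem 3.3 gives the proper scoring rule

$$S(q)=-(u^4+7u^2+4)+(4u^3+14u)'-6(u^2)''+4u''',$$

which is local of order at most six.

By Theorem 3.5, the loss $u^4$ has no scoring rule. Its Bayes rules bend too sharply near posteriors that are close to a point mass, and the resulting scores violate the integrability requirement.

## 5 Conclusion

The Hyvärinen score is usually derived by an integration by parts that looks like a fortunate device. For strongly convex losses of polynomial growth in the Gaussian model, our results show that there is no other device on our prediction set. Either repeated integration by parts produces the scoring rule, or no scoring rule exists.

Two questions remain open. We do not know whether (L3) can be removed from Theorem 3.1. For $d\ge2$, we have not classified the convex polynomials that are not strongly convex.

## Appendix A. Proofs

**Proof of Lemma 2.2.** (a) Sufficiency follows from $\|p_G\|_N<\infty$. If no $N$ works, then for each $j$ there is a point $z_j$ with $\int_{|x-z_j|\le1}|f|\ge2^j\langle z_j\rangle^j$. The measure $G=\sum_j2^{-j}\langle z_j\rangle^{-j}\delta_{z_j}$ belongs to $\mathcal M$, and $p_G\cdot|f|=\infty$.

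(b) Choose a ball $B$ of radius $\varrho$ about the origin with $G(B)>0$. If $|\theta|>2|x|+\varrho$, then $\theta$ is farther from $x$ than any point of $B$, so $\varphi(x-\theta)\le p_G(x)/G(B)$. Therefore

$$|G_x|_k\le(1+2|x|+\varrho)^k+|G|_k/G(B).$$

(c) By (b) and (L1), $|R_G(\theta)|\le C\langle\theta\rangle^{2m}$. Fubini's theorem and propriety give

$$G\cdot R_{G'}=\int(G_x\cdot L_{G'_x})\,p_G(x)\,dx\ge r(G).$$

So $r$ is a minimum of continuous linear functions. Translation invariance follows from (L2). ∎

**Proof of Proposition 2.3.** (a) A coercive convex function satisfies (P1) with $\beta=1$. The function $\ell*\varphi_t$ is convex, coercive and real analytic. If it had two minimisers it would be constant on a segment, hence on a line, which is impossible.

In the bowl-shaped case the sets $K_s=\{\ell\le s\}$, $s<\sup\ell$, are compact, convex and symmetric, and

$$\ell*\varphi_t=\int_0^{\sup\ell}(1-1_{K_s}*\varphi_t)\,ds.$$

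For an interval of values of $s$, the set $K_s$ has positive volume. Then $1_{K_s}*\varphi_t$ is positive, even, real analytic, and vanishes at infinity. It is log-concave, being a convolution of log-concave functions (Prékopa, 1973). Its only maximiser is therefore $0$, and (P2) follows.

(b) The expected loss is lower semicontinuous in $(\pi,a)$, for weak convergence of $\pi$, and by (P1) it attains its minimum in $a$. A function with these properties has a Borel minimiser $a^0(\pi)$ (Brown and Purves, 1973). The choice $a(\pi)=\bar\pi+a^0(\tau_{-\bar\pi}\pi)$ satisfies (L2).

Condition (L1) is clear for bounded $\ell$. Otherwise let $\ell\le C\langle u\rangle^n$ with $n\ge1$, and assume $\beta\le1$. Comparison with the action $0$ gives $|a(\pi)|^\beta\le C|\pi|_n$. By Jensen's inequality, (L1) holds for $m\ge n^2/\beta$.

For (L3), let $V(a)=\int\ell(\theta-a)\,d\gamma$ and $\varepsilon=|\pi-\gamma|_m\le1$. By (L1) it suffices to treat small $\varepsilon$. Optimality of $a(\pi)$ and (L1) give

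$$V(a(\pi))-V(a(\gamma))\le C\varepsilon.$$

By (P1) and (P2), $a(\pi)$ is then close to $a(\gamma)$. Near an isolated zero, the modulus of a real analytic function is at least a constant times a power of the distance to that zero (Łojasiewicz, 1959). Hence $|a(\pi)-a(\gamma)|\le C\varepsilon^\kappa$. Since $\eta\cdot L_\pi=\int\eta(u+a(\pi))\ell(u)\,du$, condition (L3) follows.

(c) Kernel losses are proper (Gneiting and Raftery, 2007). As $\sqrt\psi$ is subadditive, $0\le\psi\le C\langle u\rangle^2$. This gives (L1) with $m=4$, and also

$$|L_\pi(\theta)-L_{\pi'}(\theta)|\le C\langle\theta\rangle^2(|\pi|_2+|\pi'|_2)\,|\pi-\pi'|_2.$$

So (L3) and continuity hold. Condition (L2) is clear. ∎

Three lemmas prepare the proof of Theorem 3.1. Put $\rho(G)=r(G)-G\cdot h$. The first lemma is a standard category argument for convex functions on sets without interior; compare Verona (1988).

**Lemma A.1.** *Under the hypothesis of Theorem 3.1, there are an integer $N$ and a nonempty open set $U\subset\mathcal M$ such that*

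$$|\rho(G)-\rho(G')|\le N\|p_G-p_{G'}\|_N\qquad(G,G'\in U).\tag{4}$$

*Proof.* Let $E_N$ be the set of $G$ such that $\rho(G')\le\rho(G)+N\|p_{G'}-p_G\|_N$ for all $G'\in\mathcal M$. It is closed, because $\rho$ is upper semicontinuous. If $f$ is a subgradient of $\Phi_h$ at $p_G$, then $\rho(G')-\rho(G)\le(p_G-p_{G'})\cdot f$. By Lemma 2.2(a), $G$ then belongs to some $E_N$. So one of these sets has nonempty interior. ∎

We have no control over the location of $U$. The next lemma moves (4) to an explicit family of priors. For $T\ge1$, let

$$\mathcal M_T=\Big\{G\in\mathcal M\ \Big|\ G\ge e^{-T}\varphi_2(\theta)\,d\theta,\ \int e^{|\theta|}dG\le e^T\Big\}.$$

For $G\in\mathcal M_T$ we have $p_G\ge e^{-T}\varphi_3$, and so $\int e^{|\theta|}dG_x\le Ce^{2T+|x|^2}$. Markov's inequality gives $|G_x|_m\le C(T+|x|^2)^m$. Thus

$$|L_{G_x}(\theta)|\le CT^m\langle x\rangle^{2m}\langle\theta\rangle^m\qquad(G\in\mathcal M_T).\tag{5}$$

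**Lemma A.2.** *Assume (4). There are $C$ and $T_0$ with the following property. If $T\ge T_0$, if $G,G'\in\mathcal M_T$, and if $H$ is a complex Borel function with $|H|\le e^T\varphi_2$, then*

$$|H\cdot(R_G-R_{G'})|\le CT^N\|H*\varphi\|_N+Ce^{-T}.$$

*Proof.* Fix a compactly supported $G_0\in U$. For each $T$, put $w=e^{-2T}$ and choose $z$ with $|z|=100T$. For $G\in\mathcal M_T$ set

$$G^\sharp=G_0+w\,\tau_zG.$$

Since $|G^\sharp-G_0|_k\le C_kT^ke^{-T}$, all these priors lie in $U$ when $T$ is large. We claim that

$$0\le r(G^\sharp)-r(G_0)-w\,r(G)\le Ce^{-10T}.\tag{6}$$

The first inequality follows from the superadditivity and translation invariance of $r$.

For the second, use the Bayes rule of $G_0$ when $|x|\le50T$, and that of $\tau_zG$ otherwise. By propriety, the integrated risk of this rule under $G^\sharp$ is at least $r(G^\sharp)$. It differs from $r(G_0)+wr(G)$ only through the region $|x|>50T$ under $G_0$ and the region $|x|\le50T$ under $w\tau_zG$.

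By (5), (L1) and (L2), both loss functions are bounded by $CT^{4m}\langle x\rangle^{2m}\langle\theta\rangle^m$. The first region contributes a Gaussian tail, which is $O(e^{-10T})$. After translation by $-z$, the second contributes at most

$$CT^{7m}w\iint_{|x|\ge50T}\langle x\rangle^{2m}\langle\theta\rangle^m\varphi(x-\theta)\,dx\,G(d\theta)\le CT^{7m}we^{-25T}\int e^{|\theta|}dG.$$

Here we inserted the factor $e^{|x|/2-25T}\ge1$. This proves (6).

Write $h_z=h(\cdot+z)$. Applying (4) to $G^\sharp$ and $G'^\sharp$, and dividing by $w$, we obtain

$$|r(G)-r(G')-(G-G')\cdot h_z|\le CT^N\|p_G-p_{G'}\|_N+Ce^{-8T}\tag{7}$$

for all $G,G'\in\mathcal M_T$.

It suffices to prove the lemma for real $H$. Let $\varepsilon=e^{-2T-1}$. Then $G$ and $G\pm\varepsilon H$ belong to $\mathcal M_{T+1}$, and Lemma 2.2(c) gives

$$r(G\pm\varepsilon H)-r(G)\le\pm\varepsilon H\cdot R_G.$$

Apply (7) at level $T+1$, with both signs. The result is

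$$|H\cdot(R_G-h_z)|\le CT^N\|H*\varphi\|_N+Ce^{-6T}.$$

The same bound holds for $G'$ with the same $z$. Subtraction removes $h_z$. ∎

The third lemma is a quantitative version of a classical principle: rapid one-sided decay of the Fourier transform prevents a function from vanishing on an interval (Levinson, 1940). We write $\hat g(t)=\int g(y)e^{ity}dy$.

**Lemma A.3.** *Let $g_b$, for all large $b$, be measurable functions on $\mathbb R$. Suppose that there are constants $C,M,\delta>0$ with*

$$|g_b(y)|\le Cb^Me^{-y^2/5},\qquad|\hat g_b(t)|\le Cb^Me^{-\delta t}\quad(t\ge0),\qquad\int_{-\infty}^{-1}|g_b|\le Ce^{-\delta b}.$$

*Then $g_b\to0$ in the sense of distributions as $b\to\infty$.*

*Proof.* The function $F(z)=\int_{-1}^\infty g_b(y)e^{iz(y+1)}dy$ is entire. It is bounded by $Cb^M$ for $\operatorname{Im}z\ge0$, and by $C_\lambda b^M$ for $\operatorname{Im}z\ge-\lambda$. For $0\le t\le b$ we have $|F(t)|\le Cb^Me^{-\delta t}$.

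Let $\operatorname{Im}z>0$ and $|z|\le2\sqrt b$. The Poisson inequality for bounded holomorphic functions gives

$$\log|F(z)|\le\log(Cb^M)-\frac\delta\pi\int_{2\sqrt b}^b\frac{t\operatorname{Im}z}{|t-z|^2}\,dt\le\log(Cb^M)-\frac{\delta\operatorname{Im}z}{4\pi}\log\frac{\sqrt b}2.$$

Fix $\lambda>0$, and let $b\ge\lambda^2$. For real $t$ with $|t|\le\sqrt b$, average the subharmonic function $\log|F|$ over the circle of radius $\lambda$ about $t$. Using the last bound on the upper semicircle, we get

$$\log|F(t)|\le\log(C_\lambda b^M)-\frac{\delta\lambda}{4\pi^2}\log\frac{\sqrt b}2.$$

For $\lambda>8\pi^2M/\delta$ the right side tends to $-\infty$. Hence $\sup_{|t|\le\sqrt b}|\hat g_b(t)|\to0$.

Elsewhere $|\hat g_b|\le Cb^M$, while the Fourier transform of a test function decays faster than any power. Parseval's formula completes the proof. ∎

**Proof of Theorem 3.1.** Let $\eta(\theta)=\int\chi(\omega)e^{i\omega^\top\theta}d\omega$, where $\chi$ is smooth and compactly supported in an open half-space bounded by a hyperplane through the origin. Our assumptions are preserved by rotations. So we may suppose that $\omega_1\ge\omega_0>0$ on the support of $\chi$. Put

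$$\Lambda(\pi)=\eta\cdot L_\pi.$$

We shall show that $\Lambda$ vanishes at the posteriors in question.

*Step 1: the priors.* Let $\nu$ be a positive multiple of a translate of $N(0,I)$. In case (b), we also allow any compactly supported prior $\nu$. In both cases:

- $\Lambda$ is continuous at every $\nu_y$, by (L2) and (L3) or by assumption;
- $C^{-1}e^{-|y|^2}\le p_\nu(y)\le C\varphi_4(y)$;
- the tilted prior $\nu^s=e^{s^\top\theta}\nu$ is again allowed.

Let $e_1$ be the first coordinate vector. For large $b$ define

$$F=e^{2b^2}N(-4be_1,3I),\qquad G=F+\nu.$$

A direct computation gives

$$p_F(y)=e^{-by_1}\varphi_4(y),\qquad F_y=N\big(\tfrac34y-be_1,\tfrac34I\big).$$

Thus the posterior $G_y$ switches from $F_y$ to $\nu_y$ near the hyperplane $y_1=0$. Write $y=(y_1,y')$ and set

$$g_b(y_1)=\int\big[\Lambda(G_y)-\Lambda(F_y)\big]\varphi_2(y)\,dy',$$

with no integration if $d=1$. We verify the hypotheses of Lemma A.3. The first follows from (5), since $F,G\in\mathcal M_{Cb^2}$.

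*Step 2: decay of the Fourier transform.* Tilting a prior shifts its posteriors: $(G^s)_x=G_{x+s}$. Hence

$$R_{G^s}(\theta)=\int L_{G_y}(\theta)\varphi(y-s-\theta)\,dy,$$

and similarly for $F$. For $t\ge0$ put

$$H_s(\theta)=\eta(\theta)\,e^{2it(s_1+\theta_1)}\varphi(s+\theta).$$

Then $\int H_s(\theta)\varphi(y-s-\theta)\,ds=\eta(\theta)\varphi_2(y)e^{ity_1-t^2}$. By (5), Fubini's theorem applies and gives

$$e^{-t^2}\hat g_b(t)=\int H_s\cdot(R_{G^s}-R_{F^s})\,ds.\tag{8}$$

The identity $\varphi(s+\theta)\varphi(x-\theta)=\varphi_2(x+s)\,\varphi_{1/2}\big(\theta-\frac{x-s}2\big)$ yields

$$|H_s*\varphi(x)|=e^{-t^2}\varphi_2(x+s)\left|\int\chi(\omega)\,e^{-|\omega|^2/4-t\omega_1}\,e^{i\omega^\top(x-s)/2}\,d\omega\right|.$$

Integrate by parts in $\omega$, and note that both $\langle x\rangle$ and $\langle s\rangle$ are at most $\langle x+s\rangle\langle x-s\rangle$. For every $j$ we obtain

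$$\|H_s*\varphi\|_N\le C_j\langle s\rangle^{-j}\langle t\rangle^{j+N}e^{-t^2-\omega_0t}.\tag{9}$$

Take $T=C_1(b^2+|s|^2+t^2)$, with $C_1\ge2$ large and independent of $b,s,t$. Completing squares shows that $F^s,G^s\in\mathcal M_T$ and $|H_s|\le e^T\varphi_2$. We apply Lemma A.2 to the integrand in (8), and use (9) with $j=2N+d+1$. The factor $e^{-t^2}$ cancels, and

$$|\hat g_b(t)|\le Cb^{2N}e^{-\omega_0t/2}\qquad(t\ge0).$$

*Step 3: smallness on the left.* Let $y_1\le-1$. The weight of $\nu_y$ in the mixture $G_y$ is at most $p_\nu(y)/p_F(y)\le Ce^{-b}$. Put $z=\frac34y-be_1$. If $|y|\le b$, Lemma 2.2(b) gives

$$\big|\tau_{-z}G_y-N(0,\tfrac34I)\big|_m\le Cb^{2m}e^{-b}.$$

By (L2) and (L3), applied to $\eta(\cdot+z)$, it follows that

$$|\Lambda(G_y)-\Lambda(F_y)|\le Cb^me^{-\kappa b/2}.$$

By (5) and the factor $\varphi_2$, the region $|y|>b$ contributes $O(e^{-b})$ to $\int|g_b|$. So the third hypothesis of Lemma A.3 holds, and $g_b\to0$ in distributions.

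*Step 4: the limit on the right.* Let $y_1\ge1$. The weight of $F_y$ in $G_y$ is at most $\min(1,Ce^{|y|^2-b})$, and $|F_y|_k\le C_k(b+|y|)^k$. Hence $G_y\to\nu_y$ as $b\to\infty$. Considering separately $b\le2|y|^2$ and $b>2|y|^2$, we also find $|G_y|_m\le C\langle y\rangle^{2m}$, uniformly in $b$.

Let $\zeta$ be a test function supported in $(1,\infty)$. Dominated convergence and Step 3 give

$$\int\zeta(y_1)\varphi_2(y)\Lambda(\nu_y)\,dy=\lim_{b\to\infty}\int\zeta(y_1)\varphi_2(y)\Lambda(F_y)\,dy.$$

The right side does not depend on $\nu$. The function $y\mapsto\Lambda(\nu_y)$ is continuous and of polynomial growth. Replace $\nu$ by $\nu^s$, and let $\zeta$ approach the point mass at $2$. We find that

$$\int\Lambda\big(\nu_{(s_1+2,\,s'+y')}\big)\,e^{-|y'|^2/4}\,dy'$$

depends neither on $s$ nor on $\nu$. Gaussian convolution is injective on tempered distributions. Therefore $\Lambda(\nu_y)$ is one constant, for all $y$ and all allowed $\nu$.

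*Step 5: conclusion.* For $\nu=N(0,I)$ we have

$$\Lambda(\nu_y)=\int\eta(\theta+y/2)L_\gamma(\theta)\,d\theta.$$

The Fourier transform of this function of $y$ vanishes near the origin, because $\chi$ does. So the constant is zero.

By a partition of unity, $\eta\cdot L_\gamma=0$ for every $\chi\in C_c^\infty(\mathbb R^d\setminus\{0\})$. The Fourier transform of $L_\gamma$ is thus supported at the origin. This proves (a).

In case (b), every compactly supported probability measure is the posterior of an allowed $\nu$. By density and continuity, $\Lambda(\pi)=0$ for all $\pi$. So each $L_\pi$ is a polynomial, of degree at most $m$ by (L1).

Expand $L_\pi=\sum_\alpha c_\alpha(\pi)\mathrm{He}_\alpha$ in Hermite polynomials. These satisfy

$$\mathrm{He}_\alpha(\theta-x)\varphi(x-\theta)=\partial_x^\alpha\varphi(x-\theta).\tag{10}$$

By propriety, (L2) and (10), every prior $G$ satisfies

$$p_G(x)\,(G_x\cdot L_{G_x})=\min_\pi\int L_\pi(\theta-x)\varphi(x-\theta)\,G(d\theta)=\min_\pi\sum_\alpha c_\alpha(\pi)\,\partial^\alpha p_G(x).$$

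Hence (b) holds with $K(v)=\sup_\pi\big(-\sum_\alpha c_\alpha(\pi)v_\alpha\big)$. ∎

**Proof of Corollary 3.2.** (a) Fix $G'$. The entropy of the rule is $\Phi_h$ with $h=R_{G'}+S(p_{G'})*\varphi$, which has polynomial growth.

(b) The function $h=R_G-f_G*\varphi$ is Borel and of polynomial growth. By Lemma 2.2(c), $-f_G$ is a subgradient of $\Phi_h$ at $p_G$. ∎

**Proof of Theorem 3.3.** Fix $q=p_G$. Let $V(x,a)=\int\ell(\theta-a)\,dG_x$, and let $a(x)$ minimise $V(x,\cdot)$. By Lemma 2.2(b) and the bound on $a(\pi)$ in the proof of Proposition 2.3, $a(x)$ has polynomial growth. We claim that, for some $M$,

$$\nabla_a^2V(x,a(x))\ge C^{-1}\langle x\rangle^{-M}I.\tag{11}$$

This is clear for strongly convex $\ell$. Otherwise $d=1$ and, say, $\ell''>0$ on $[u_0,\infty)$. There are then $u_1<u_0$ and $\varepsilon>0$ such that $\ell''\ge\varepsilon$ on $[u_1,\infty)$ and $\ell'\le-\varepsilon$ on $(-\infty,u_1)$. Let $\mu=G_x\{\theta\mid\theta-a(x)\ge u_1\}$. The first order condition and the Cauchy–Schwarz inequality give

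$$\varepsilon(1-\mu)\le\mu^{1/2}\Big(\int\ell'(\theta-a(x))^2\,dG_x\Big)^{1/2}.$$

The last integral grows at most polynomially, and hence so does $1/\mu$. Since $\partial_a^2V\ge\varepsilon\mu$, the claim follows.

The posterior moments $m_\alpha(x)=\int\theta^\alpha dG_x$ satisfy $\partial_im_\alpha=m_{\alpha+e_i}-m_\alpha m_{e_i}$. So all their derivatives have polynomial growth. The function $V$ is a polynomial in $a$ and these moments. By (11) and the implicit function theorem, $a(x)$ is unique and smooth, and all its derivatives have polynomial growth.

The Hermite expansion of $\ell(u+\cdot)$ is

$$\ell(u+v)=\sum_{|\alpha|\le n}\frac{\partial^\alpha\tilde\ell(u)}{\alpha!}\,\mathrm{He}_\alpha(v).$$

With $u=x-a$, $v=\theta-x$ and (10), this becomes

$$\ell(\theta-a)\varphi(x-\theta)=\sum_{|\alpha|\le n}\frac{\partial^\alpha\tilde\ell(x-a)}{\alpha!}\,\partial_x^\alpha\varphi(x-\theta).\tag{12}$$

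Integrating (12) against $G$ shows that $u_q(x)=x-a(x)$. So $S(q)$ has polynomial growth and belongs to $\mathcal L(\mathcal P)$.

Now put $a=a(x)$ in (12) and integrate by parts in $x$. The terms with $|\alpha|=n$ vanish, because their coefficients are constant. We obtain $R_G=-S(q)*\varphi$. By Lemma 2.2(c), $S$ is proper with entropy $\Phi$.

Finally, the first order condition for $u_q(x)$ involves only derivatives of $q$ of order less than $n$. Implicit differentiation shows that $S$ is local of order at most $2n-2$. ∎

**Proof of Theorem 3.4.** The condition is sufficient because $p_{G'}\cdot f=G'\cdot(f*\varphi)$ for every prior $G'$.

Conversely, let $f$ be a subgradient. Fix $\theta$ and put $G^{(t)}=G+t\delta_\theta$ for $t>0$. By Lemma 2.2(c),

$$t\,(f*\varphi)(\theta)\le r(G)-r(G^{(t)})\le-tR_{G^{(t)}}(\theta).$$

As $t\downarrow0$, the Bayes actions converge for each $x$, since they stay bounded and the limiting minimiser is unique. Fatou's lemma gives $(f*\varphi)(\theta)\le-R_G(\theta)$. So $(S(q)-f)*\varphi$ is nonnegative. It is continuous and has $G$-integral zero, so it vanishes on the support of $G$.

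This function is real analytic, and Gaussian convolution is injective. The uniqueness statement follows. If a nonzero polynomial $P$ vanishes on the support, choose the polynomial $Q$ with $Q*\varphi=P^2$. Then $S(q)-Q$ is a second subgradient. ∎

**Proof of Theorem 3.5.** Sufficiency is Theorem 3.3. Suppose that $\Phi$ has $\mathcal P$-integrable subgradients for a non-meagre set of priors. By Theorem 3.1 and continuity, $\ell$ is a polynomial. This settles the strongly convex case.

Let $d=1$, and assume that $\ell$ is not nondegenerate. Its degree $n$ is then at least four. Since $\ell''$ is a nonnegative polynomial of degree $n-2$, rescaling to the unit interval gives

$$\ell'(v)-\ell'(v')\ge C^{-1}(v-v')^{n-1}\qquad(v>v').\tag{13}$$

Let $\pi$ be a probability measure on a fixed compact interval. For $|x|\le1$, let $\alpha(x)$ be the solution of

$$\int\ell'(\theta-\alpha(x))\,e^{x\theta}\,\pi(d\theta)=0.\tag{14}$$

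The function $\alpha$ is bounded, and all constants below are uniform in $\pi$. We first show that $\alpha$ is very close to a function with a moderate second derivative. We then choose $\pi$ to contradict this.

Take $U$ and $N$ from Lemma A.1 with $h=0$, and a compactly supported $G_0\in U$. Put $\nu=e^{\theta^2/2}\pi$, so that $\alpha(x)$ is the Bayes action for $\nu_x$. For a suitable fixed $k$ and all large $c$, the prior

$$G=G_0+c^{-k}\tau_c\nu+e^{-c^2}N(0,1)$$

belongs to $U$. Its Bayes rule $a$ has polynomial growth. It is smooth, because every posterior has a component with positive density.

For $|x|\le1$ we have $|\tau_{-c}G_{c+x}-\nu_x|_n\le e^{-c^2/4}$. By (13) and the first order conditions,

$$|a(c+x)-c-\alpha(x)|\le e^{-c}\qquad(|x|\le1).\tag{15}$$

In particular, $u(x)=x-a(x)$ is bounded by a constant on $J=[c-1,c+1]$.

With this $u$, formula (2) defines a smooth function $S$. Read with distributional derivatives, it also defines a tempered distribution, and $S*\varphi=-R_G$ by (12).

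For real $H\in C_c^\infty$ and small $\varepsilon$, the priors $G\pm\varepsilon H$ lie in $U$. As in Lemma A.2, it follows that

$$|S\cdot(H*\varphi)|=|H\cdot R_G|\le N\|H*\varphi\|_N.$$

The functions $H*\varphi$ are dense in the Schwartz space, since no nonzero tempered distribution annihilates them all. Hence $\int_J|S|\le Cc^N$.

By (2), a nonzero constant multiple of $u^{(n-1)}$ equals $S$ plus a combination of the terms $\partial^j[\tilde\ell^{(j)}(u)]$ with $j\le n-2$. Integrate this identity $n-2$ times from $c$. On $J$, it expresses $u'$ as a function bounded by $Cc^N$ plus a polynomial of degree less than $n$. Since $u$ is bounded, a primitive of that polynomial is $O(c^N)$ on $J$. By equivalence of norms, so is the polynomial itself. Thus $|u'|\le Cc^N$ on $J$.

Integrating instead $n-3\ge1$ times, and using the bound on $u'$, we get $|u''|\le Cc^N$ on $J$ in the same way.

Put $w=e^{-c/2}$ and $\sigma(x)=(\alpha(x)-\alpha(0))/x$. Taylor's formula and (15) now give

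$$|\sigma(w)-\sigma(x)|\le Cc^Nx\qquad(w\le x\le1).\tag{16}$$

There are two ways in which $\ell$ can fail to be nondegenerate.

*Case 1: $\ell''(u_\pm)=0$ for some $u_-<u_0<u_+$.* Let $\pi$ be the probability measure on $\{u_-,u_+\}$ with $\int\ell'd\pi=0$. Then $\alpha(0)=0$ and $\int\theta\ell'(\theta)\,d\pi>0$. Equation (14) at $x=w$ reads

$$0=w\int\theta\ell'(\theta)\,d\pi+O\big(w^2+\alpha(w)^2\big).$$

So $|\sigma(w)|\ge C^{-1}w^{-1/2}=C^{-1}e^{c/4}$. For large $c$, this contradicts (16) at $x=1$.

*Case 2: $\ell''(u_0)=0$.* Let $\pi_1$ be the probability measure on $\{u_0-1,u_0+1\}$ with $\int\ell'd\pi_1=0$. Take $\pi$ proportional to $\delta_{u_0}+w\pi_1$. Again $\alpha(0)=0$, and (14) at $x=w$ reads

$$0=w^2\int\theta\ell'(\theta)\,d\pi_1+O\big(\alpha(w)^2+w|\alpha(w)|+w^3\big).$$

The integral is positive, so $|\sigma(w)|\ge C^{-1}$.

On the other hand, (13) and (14) give $|\alpha(x)|^{n-1}\le C|\ell'(u_0-\alpha(x))|\le Cw$. Hence $\sigma(w^{1/n})\to0$ as $c\to\infty$. This contradicts (16) at $x=w^{1/n}$. ∎

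## Appendix B. Some Additional Facts

The first example shows that "meagre" cannot be replaced by "empty" in Theorem 3.5.

**Example B.1.** Let $\ell$ be any point loss and let $G=N(0,I)$. The Bayes rule is $x/2+a_0$ for a constant $a_0$. Since $Z$ and $-Z$ have the same law,

$$R_G(\theta)=\mathbb E\,\ell\Big(\frac{\theta-Z}2-a_0\Big)=\mathbb E_\theta\,\ell\Big(\frac X2-a_0\Big).$$

So $-\ell(x/2-a_0)$ is a $\mathcal P$-integrable subgradient of $\Phi$ at $\varphi_2$, even when $\ell$ is discontinuous.

The second example shows that the rigidity depends on the prediction set, through the integrability that it demands of the scores.

**Example B.2.** Let $d=1$ and $\ell(u)=u^2+\varepsilon e^{-\cosh u}$. For small $\varepsilon>0$ this loss is strongly convex and of quadratic growth. It is not a polynomial, so $\Phi$ is not an entropy on $\mathcal P^+$.

Now restrict the prediction set to mixtures with compactly supported priors. Each Bayes rule $a$ is then bounded, with bounded derivative. The Laurent series of $\exp(-(z+z^{-1})/2)$ gives

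$$e^{-\cosh u}=\sum_{k\in\mathbb Z}c_ke^{ku},\qquad\sum_k|c_k|e^{\lambda|k|}<\infty\quad\text{for every }\lambda.$$

Define

$$f(x)=(x-a(x))^2+2a'(x)-1+\varepsilon\sum_{k\in\mathbb Z}c_k\,e^{k(x-a(x-k))-k^2/2}.$$

The first three terms are Stein's estimate of the quadratic risk. Since $e^{k\theta}\varphi(x-\theta)=e^{kx+k^2/2}\varphi(x+k-\theta)$, the $k$th exponential has expectation $\mathbb E_\theta e^{k(\theta-a(X))}$.

It follows that $\mathbb E_\theta|f(X)|$ is locally bounded in $\theta$, and that $\mathbb E_\theta f(X)=R_G(\theta)$. On the smaller prediction set, $S(p_G)=-f$ is therefore a proper scoring rule with entropy $\Phi$.
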